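# A Short Proof of a Corrected Convergence Theorem for the Synthetic Algorithm of Abkar and Shekarbaigi

Claude

*Autonomous unpublished manuscript*

**Abstract.** Abkar and Shekarbaigi stated a strong convergence theorem for an algorithm involving an equilibrium problem, two finite families of demicontractive mappings and two nonexpansive mappings. We show that this theorem is false as printed. We give a short proof of its conclusion under two extra assumptions, neither of which can be deleted: a lower bound on certain weights, and strong quasi-nonexpansiveness of the two nonexpansive mappings. Under the printed hypotheses alone, the same proof shows that the conclusion holds exactly when an explicit residual tends to zero.

*2020 Mathematics Subject Classification.* 47H09; 47H10; 47J25.

*Keywords.* Viscosity approximation, equilibrium problem, demicontractive mapping, strongly quasi-nonexpansive mapping, variational inequality.

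## 1. Introduction

Throughout, $C$ is a nonempty closed convex set in a real Hilbert space $\mathcal H$. A bifunction $\Upsilon:C\times C\to\mathbb R$ defines an equilibrium problem, with solution set
$$EP(\Upsilon)=\{p\in C:\ \Upsilon(p,y)\ge0\ \text{ for all } y\in C\}.$$
We are concerned with approximating a point of this set that also belongs to the fixed point sets $Fix(T)$ of several mappings $T$ of the following kinds.

**Definition 1.1.** ([2]) For $k\in[0,1)$, a mapping $T:C\to C$ is *$k$-demicontractive* if
$$\|Tx-p\|^2\le\|x-p\|^2+k\|x-Tx\|^2\qquad(x\in C,\ p\in Fix(T)).$$
The *quasi-nonexpansive* mappings are those with $k=0$. They include the nonexpansive, that is, $1$-Lipschitz, mappings.

**Definition 1.2.** (cf. [3, 4]) A quasi-nonexpansive mapping $T:C\to C$ is *strongly quasi-nonexpansive* if $s_n-Ts_n\to0$ whenever $\{s_n\}\subset C$ is bounded, $p\in Fix(T)$ and $\|s_n-p\|-\|Ts_n-p\|\to0$.

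Moudafi's viscosity method [5] selects a fixed point of a nonexpansive mapping $T$ by means of a contraction $f$. Marino and Xu [6] studied the version
$$x_{n+1}=a_n\gamma f(x_n)+(I-a_nA)Tx_n,$$
with $A$ strongly positive, which is closely related to Yamada's hybrid steepest descent method [7]. Equilibrium problems were brought into such schemes in [8, 9]. Drawing also on the iteration of Takahashi and Tamura [10] for two nonexpansive mappings $Q$ and $R$, Abkar and Shekarbaigi [1] proposed the following algorithm, started at $x_0\in C$:
$$
\begin{cases}
u_n\in C,\quad \Upsilon(u_n,y)+\frac1{r_n}\langle y-u_n,u_n-x_n\rangle\ge0\quad\text{for all } y\in C,\\[2pt]
y_n=\alpha_nu_n+\beta_nx_n+\sum_{i=1}^m\gamma_{n,i}T_iu_n,\\[2pt]
w_n=\Lambda_{n,0}Qy_n+\sum_{i=1}^m\Lambda_{n,i}S_iQy_n,\\[2pt]
x_{n+1}=a_n\gamma f(Rw_n)+(I-a_nA)Rw_n.
\end{cases}\tag{1}
$$
Their main result, [1, Theorem 3.1], asserts that $\{x_n\}$ and $\{u_n\}$ converge strongly to the solution $z$ of
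$$z\in F,\qquad\langle(A-\gamma f)z,p-z\rangle\ge0\quad\text{for all }p\in F,\tag{2}$$
where
$$F=EP(\Upsilon)\cap Fix(Q)\cap Fix(R)\cap\bigcap_{i=1}^m\big(Fix(T_i)\cap Fix(S_i)\big).$$
Their hypotheses are listed as (H1)–(H4) in Section 2.

**This assertion is false, so it cannot be proved as printed.** In Example 4.1, $Q=R=-I$ on the real line and $F=\{0\}$, but $x_n=1$ for all $n$. The proof in [1] has two essential gaps. It places weak cluster points in $Fix(Q)\cap Fix(R)$ by appealing to [10], although (1) lacks the averaging of $Q$ and $R$ used there. Also, the passage from its formula (17) to (18) needs a lower bound on the weights that was not assumed.

In this paper we prove the conclusion of [1], for the unchanged algorithm, after adding that lower bound and requiring $Q$ and $R$ to be strongly quasi-nonexpansive. With no added assumption, we obtain a necessary and sufficient condition for the conclusion. Both statements are in Theorem 3.1. Given the bound on the weights, arbitrary nonexpansive $Q$ and $R$ can be used if they are first averaged with the identity (Theorem 3.2). If one of them is a strict contraction, nothing needs to be added (Theorem 3.3).

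The closest earlier results are the convergence theorems for sequences of quasi-nonexpansive mappings of Aoyama and Kohsaka [4] and of Cegielski and Zalas [13]. The corrected theorem is of that known type, and our contribution to it is the proof. The argument in [1] first establishes boundedness, then derives a recursion for $\|x_n-z\|^2$, and finally treats two cases using the sequence lemmas of Xu [11] and Maingé [12]. The shortest earlier route known to us keeps the first two stages and moves the last into a lemma of Saejung and Yotkaew [14]; see, for example, [15, Theorem 2.3].

We replace all three stages by a direct proof that, for a constant $\mu>0$ and each $\varepsilon>0$,
$$\|x_{n+1}-z\|\le\max\{2\varepsilon,\ \|x_n-z\|-\mu\varepsilon a_n\}\quad\text{for all large }n.$$
At indices where this fails, the single inequality (10) supplies boundedness, the vanishing of the residuals and the contradiction. No preliminary bound on the iterates, sequence lemma or monotonicity case distinction is needed. The idea of examining only indices where the distance fails to drop comes from [12, 14]. Related descent arguments appear in [16] and [17, Lemma 3.1].

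## 2. Preliminaries

The symbols $\to$ and $\rightharpoonup$ denote strong and weak convergence. For $T:C\to C$, the mapping $I-T$ is *demiclosed at zero* if $s_n\rightharpoonup p$ and $s_n-Ts_n\to0$, with $s_n\in C$, force $Tp=p$. We use Banach's contraction principle, basic facts about weak convergence, and the characterization of the metric projection onto a nonempty closed convex set $K$: a point $z\in K$ equals $P_Kx$ if and only if $\langle x-z,p-z\rangle\le0$ for all $p\in K$.

The conditions on the bifunction are the usual ones. For all $x,y,s\in C$:

- **(C1)** $\Upsilon(x,x)=0$;
- **(C2)** $\Upsilon(x,y)+\Upsilon(y,x)\le0$;
- **(C3)** $\limsup_{t\downarrow0}\Upsilon(ts+(1-t)x,y)\le\Upsilon(x,y)$;
- **(C4)** $\Upsilon(x,\cdot)$ is convex and lower semicontinuous.

The hypotheses of [1, Theorem 3.1] are as follows, with $i$ ranging over $1,\dots,m$.

- **(H1)** $\Upsilon$ satisfies (C1)–(C4). The mappings $T_i,S_i:C\to C$ are $\kappa$- and $\iota$-demicontractive respectively, and $I-T_i$, $I-S_i$ are demiclosed at zero. The mappings $Q,R:C\to C$ are nonexpansive, and $F\ne\emptyset$.
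- **(H2)** $f:C\to C$ is a contraction with constant $b\in(0,1)$. The operator $A$ is bounded and linear, $\langle Ax,x\rangle\ge\bar\gamma\|x\|^2$ on $\mathcal H$, and $0<\gamma<\bar\gamma/b$.
- **(H3)** The weights are nonnegative, $\alpha_n+\beta_n+\sum_i\gamma_{n,i}=1=\Lambda_{n,0}+\sum_i\Lambda_{n,i}$, $\kappa<\alpha_n<1$, $\iota<\Lambda_{n,0}<1$, and $\liminf_n(\Lambda_{n,0}-\iota)\Lambda_{n,i}>0$.
- **(H4)** $a_n\in(0,1)$, $a_n\to0$, $\sum_n a_n=\infty$, $r_n>0$ and $\liminf_n r_n>0$.

In (H3) we read the undefined constant $L$ of [1] as $\iota$, as the proof there does. The bound on $\gamma$ is printed as $(1+\bar\gamma-k_R)/b$, where the Lipschitz constants $k_Q,k_R$ of $Q,R$ have been set equal to $1$. Smaller constants are covered by Theorem 3.3. We omit the self-adjointness of $A$, which is not needed.

Like [1], we consider sequences that satisfy (1). This presupposes $y_n\in C$, which is automatic if $C=\mathcal H$, if $\beta_n\equiv0$, or if $A=I$ and $\gamma=1$. The point $u_n$ always exists under (C1)–(C4); see [18].

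The next two lemmas are classical, and we include their proofs for completeness. For the three parts of Lemma 2.2, compare [19], Minty's argument as used in [18], and [20], respectively.

**Lemma 2.1.** *If $s=\sum_{j=0}^l\lambda_js_j$ is a convex combination in $\mathcal H$ and $p\in\mathcal H$, then*
$$\|s-p\|^2\le\sum_{j=0}^l\lambda_j\|s_j-p\|^2-\lambda_0\sum_{j=1}^l\lambda_j\|s_j-s_0\|^2.$$

*Proof.* Expansion shows that $\sum_j\lambda_j\|s_j-p\|^2-\|s-p\|^2$ does not depend on $p$. Evaluate it at $p=s_0$ and use the Cauchy–Schwarz bound $\|s-s_0\|^2\le(1-\lambda_0)\sum_{j\ge1}\lambda_j\|s_j-s_0\|^2$. □

**Lemma 2.2.** *Let $p\in C$.*

*(a) If $T:C\to C$ is $k$-demicontractive, then $Tp=p$ if and only if*
$$(1-k)\|x-Tx\|^2\le2\langle x-Tx,x-p\rangle\quad\text{for all }x\in C.$$

*(b) Under (C1)–(C4), $p\in EP(\Upsilon)$ if and only if $\Upsilon(y,p)\le0$ for all $y\in C$.*

*(c) If $T:C\to C$ is nonexpansive, then $I-T$ is demiclosed at zero.*

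*In particular, under (H1) the set $F$ is closed and convex.*

*Proof.* (a) For a fixed point $p$, this is Definition 1.1 with $\|Tx-p\|^2$ expanded. For the converse, take $x=p$.

(b) Necessity follows from (C2). Conversely, let $y_t=ty+(1-t)p$ with $0<t<1$. Then
$$0=\Upsilon(y_t,y_t)\le t\Upsilon(y_t,y)+(1-t)\Upsilon(y_t,p)\le t\Upsilon(y_t,y),$$
and (C3) gives $\Upsilon(p,y)\ge0$.

(c) Let $s_n\rightharpoonup p$ and $s_n-Ts_n\to0$. Then $\|s_n-Tp\|\le\|s_n-p\|+o(1)$, so
$$\|p-Tp\|^2=\|s_n-Tp\|^2-\|s_n-p\|^2-2\langle s_n-p,p-Tp\rangle\le o(1).$$

Finally, each inequality in (a) and (b) defines a closed convex set of points $p\in C$, and $F$ is an intersection of such sets. □

## 3. Main Results

The two extra assumptions are:

- **(E1)** $\liminf_n(\alpha_n-\kappa)\gamma_{n,i}>0$ for $i=1,\dots,m$;
- **(E2)** $Q$ and $R$ are strongly quasi-nonexpansive.

Condition (E1) asks of the weights of the $T_i$ what (H3) already asks of the weights of the $S_i$. We also define the residual
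$$\rho_n=\|x_n-u_n\|+\sum_{i=1}^m\|u_n-T_iu_n\|+\|y_n-Qy_n\|+\|w_n-Rw_n\|.$$

**Theorem 3.1.** *Assume (H1)–(H4), and let the sequences satisfy (1). Then (2) has a unique solution $z$, and the following hold.*

*(i) Under (E1) and (E2), $\{x_n\}$ and $\{u_n\}$ converge strongly to $z$.*

*(ii) Without any extra assumption, $\{x_n\}$ and $\{u_n\}$ converge strongly to $z$ if and only if $\rho_n\to0$.*

*Proof.* **Step 1. The point $z$.** Put $G=A-\gamma f$, $\mu=(\bar\gamma-\gamma b)/2>0$ and $M=\|A\|+\gamma b$. On $C$, the mapping $G$ is $M$-Lipschitz and satisfies $\langle Gx-Gy,x-y\rangle\ge2\mu\|x-y\|^2$. Hence, for all sufficiently small $t>0$ and all $x,y\in C$,
$$\|(x-tGx)-(y-tGy)\|\le\sqrt{1-4\mu t+M^2t^2}\,\|x-y\|\le(1-\mu t)\|x-y\|.\tag{3}$$
Thus $P_F(I-tG)$ is a contraction of $F$. Its fixed points are exactly the solutions of (2), so $z$ exists and is unique.

**Step 2. Distances to $z$ within one iteration.** Write
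$$q_n=Qy_n,\qquad v_n=Rw_n,\qquad d_n=\|x_n-z\|,\qquad h_n=\|v_n-z\|,$$
so that $x_{n+1}=v_n-a_nGv_n$. Taking $y=z$ in (1) and using Lemma 2.2(b), we get $\langle z-u_n,u_n-x_n\rangle\ge0$. Equivalently,
$$\|u_n-z\|^2\le d_n^2-\|x_n-u_n\|^2.\tag{4}$$
Apply Lemma 2.1 to $y_n$ with $s_0=u_n$, and to $w_n$ with $s_0=q_n$. Together with demicontractivity and (4), this gives the following counterparts of [1, (13), (14)]:
$$\|y_n-z\|^2\le d_n^2-(1-\beta_n)\|x_n-u_n\|^2-(\alpha_n-\kappa)\sum_{i=1}^m\gamma_{n,i}\|u_n-T_iu_n\|^2,\tag{5}$$
$$\|w_n-z\|^2\le\|q_n-z\|^2-(\Lambda_{n,0}-\iota)\sum_{i=1}^m\Lambda_{n,i}\|q_n-S_iq_n\|^2.\tag{6}$$
Since $Q$ and $R$ are nonexpansive and fix $z$,
$$h_n\le\|w_n-z\|\le\|q_n-z\|\le\|y_n-z\|\le d_n.\tag{7}$$

This already yields necessity in (ii). Indeed, if $d_n\to0$, then $u_n,y_n,w_n\to z$. By Lemma 2.2(a), each of $T=T_i,Q,R$ satisfies $\|x-Tx\|\le\frac{2}{1-\kappa}\|x-z\|$ on $C$, so $\rho_n\to0$.

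From now on, assume that (E1) and (E2) hold, or that $\rho_n\to0$.

**Step 3. Indices where little distance is lost.** Let $J$ be an infinite set of indices along which $d_n$ is bounded and $d_n-h_n\to0$. We claim that
$$\liminf_{n\in J}\,\langle Gz,v_n-z\rangle\ge0.\tag{8}$$

All limits in this step are taken along $J$. The five quantities in (7) are bounded and their differences tend to zero, as do the differences of their squares. By (6) and (H3), $q_n-S_iq_n\to0$ for each $i$.

We also have $\rho_n\to0$. If this was not assumed, the first two terms of $\rho_n$ tend to zero by (5) and (E1), since $1-\beta_n\ge(\alpha_n-\kappa)\gamma_{n,1}$. The last two tend to zero by (7) and (E2).

The formulas for $y_n$ and $w_n$ now give $y_n-u_n\to0$ and $w_n-q_n\to0$. So the difference of any two of $u_n,y_n,q_n,w_n,v_n$ tends to zero. Pass to a subsequence that realizes the lower limit in (8) and along which these five sequences converge weakly to a point $p\in C$. By demiclosedness, $p$ is fixed by every $T_i$ and $S_i$, and by $Q$ and $R$. For $y\in C$, the function $\Upsilon(y,\cdot)$ is weakly lower semicontinuous by (C4), so (C2), (1) and (H4) give
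$$\Upsilon(y,p)\le\liminf\Upsilon(y,u_n)\le\lim\frac{\langle y-u_n,u_n-x_n\rangle}{r_n}=0.$$
Thus $p\in F$ by Lemma 2.2(b). The lower limit in (8) equals $\langle Gz,p-z\rangle$, which is nonnegative by (2).

**Step 4. Convergence.** Fix $\varepsilon>0$. We claim that
$$d_{n+1}\le\max\{2\varepsilon,\ d_n-\mu\varepsilon a_n\}\quad\text{for all large }n.\tag{9}$$
Suppose that the inequality fails on an infinite set $J$. We may assume that (3) holds with $t=a_n$ for every $n\in J$. For such $n$, take the inner product of
$$x_{n+1}-z=\big[(v_n-a_nGv_n)-(z-a_nGz)\big]-a_nGz$$
with the unit vector $e_n=(x_{n+1}-z)/d_{n+1}$. This gives
$$d_n-\mu\varepsilon a_n<d_{n+1}\le(1-\mu a_n)h_n-a_n\langle Gz,e_n\rangle,$$
and therefore
$$\frac{d_n-h_n}{a_n}+\mu h_n+\langle Gz,e_n\rangle<\mu\varepsilon\qquad(n\in J).\tag{10}$$

The first two terms are nonnegative, so each is at most $\mu\varepsilon+\|Gz\|$. Along $J$, then, $h_n$ is bounded and $d_n-h_n\to0$. Hence (8) applies, and also $x_{n+1}-v_n=-a_nGv_n\to0$ along $J$. Since $d_{n+1}>2\varepsilon$ on $J$, it follows that
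$$\liminf_{n\in J}h_n\ge2\varepsilon,\qquad\liminf_{n\in J}\,\langle Gz,e_n\rangle\ge0.$$
Now (10) gives $2\mu\varepsilon\le\mu\varepsilon$, a contradiction. This proves (9).

If (9) holds from the index $N$ on, then by induction
$$d_n\le\max\Big\{2\varepsilon,\ d_N-\mu\varepsilon\sum_{j=N}^{n-1}a_j\Big\}\qquad(n>N).$$
The series diverges, so $d_n\le2\varepsilon$ for all large $n$. As $\varepsilon$ was arbitrary, $x_n\to z$, and (4) gives $u_n\to z$. □

For arbitrary nonexpansive $Q$ and $R$, the problem posed in [1] can be solved by averaging, a device used for Halpern's iteration in [21].

**Theorem 3.2.** *Assume (H1)–(H4) and (E1). Let the sequences satisfy (1) with $Q$ and $R$ replaced by $(I+Q)/2$ and $(I+R)/2$. Then $\{x_n\}$ and $\{u_n\}$ converge strongly to the solution of (2), with the original set $F$.*

*Proof.* For $T\in\{Q,R\}$, the mapping $T'=(I+T)/2$ is a nonexpansive self-mapping of $C$ with the same fixed points as $T$. For each such point $p$, Lemma 2.1 gives
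$$\|T'x-p\|^2\le\|x-p\|^2-\|x-T'x\|^2.$$
So $T'$ is strongly quasi-nonexpansive, and Theorem 3.1(i) applies. □

**Theorem 3.3.** *Assume (H1)–(H4), allowing any $\gamma>0$, and let the sequences satisfy (1). Suppose that $Q$ and $R$ have Lipschitz constants with $k:=k_Qk_R<1$. Then $F$ consists of one point $z$, and $\{x_n\}$ and $\{u_n\}$ converge strongly to $z$.*

*Proof.* Every point of $F$ is fixed by the contraction $RQ$, so $F=\{z\}$. Inequalities (4)–(6) do not involve $\gamma$, and they give $h_n\le kd_n$. Fix $\theta\in(k,1)$. For large $n$,
$$d_{n+1}\le h_n+a_n\|Gv_n\|\le k(1+Ma_n)d_n+a_n\|Gz\|\le\theta d_n+a_n\|Gz\|.$$
Hence $\{d_n\}$ is bounded and $\limsup d_n\le\theta\limsup d_n$. So $d_n\to0$, and $u_n\to z$ by (4). □

**Remark 3.4.** Theorems 3.2 and 3.3 of [1] concern strictly pseudo-nonspreading and strictly pseudo-contractive families. These classes are defined by
$$\|Tx-Ty\|^2\le\|x-y\|^2+k\|(x-Tx)-(y-Ty)\|^2+c\langle x-Tx,y-Ty\rangle,$$
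with $k\in[0,1)$ and with $c=2$ and $c=0$, respectively. Taking $y\in Fix(T)$ shows that such mappings are $k$-demicontractive. The results above therefore give corrected forms of those two theorems as well.

## 4. Application

We apply (1) on the real line to show that neither (E1) nor (E2) can be deleted from Theorem 3.1(i). In all three examples,
$$\mathcal H=C=\mathbb R,\quad m=1,\quad\Upsilon=0,\quad r_n=1,\quad S_1=A=I,\quad\kappa=\iota=0,$$
$$\Lambda_{n,0}=\Lambda_{n,1}=\tfrac12,\quad\gamma=\bar\gamma=1,\quad f(x)=\tfrac{1+x}2,\quad b=\tfrac12,\quad x_0=1.$$
Unless stated otherwise, $T_1=I$, $\alpha_n=\beta_n=\gamma_{n,1}=\frac13$ and $a_n=\frac1{n+2}$. The algorithm reduces to
$$u_n=x_n,\qquad v_n=RQy_n,\qquad x_{n+1}=v_n+\tfrac{a_n}2(1-v_n).$$
In each example (H1)–(H4) hold, $Q$ and $R$ have Lipschitz constant exactly $1$, and $F=\{0\}$. Thus [1, Theorem 3.1] predicts $x_n\to0$.

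**Example 4.1.** Let $Q=R=-I$. Then $v_n=x_n$, so $x_n=1$ for all $n$, although (E1) holds. The identity belongs to both classes in Remark 3.4, so this example disproves Theorems 3.1, 3.2 and 3.3 of [1].

**Example 4.2.** It is not enough to impose (E2) on only one of the two mappings. Let one of $Q,R$ be $I$ and the other $-I$. Take $a_n=2^{-n-1}$ for even $n$ and $a_n=\frac1{n+2}$ for odd $n$. Then (E1) holds, $|x_n|\le1$ by induction, and
$$-x_n\le x_{n+1}\le-x_n+a_n.$$
Hence $x_{n+2}\ge x_n-a_n$, and for every $l$,
$$x_{2l}\ge1-\sum_{j\ge0}2^{-2j-1}=\tfrac13.$$
The use of a reflection with step sizes of alternating magnitude is borrowed from the literature on Halpern's iteration; cf. [22].

**Example 4.3.** Let $Q=R=I$, so that (E2) holds. Take $T_1=0$, $\gamma_{n,1}=2^{-n-2}$ and $\alpha_n=\beta_n=(1-\gamma_{n,1})/2$. Then $x_n\in[0,1]$ and
$$x_{n+1}\ge v_n=(1-\gamma_{n,1})x_n\ge x_n-2^{-n-2}.$$
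Thus $x_n\ge\frac12$ for every $n$.

The numerical experiments in [1, Section 4] use $Q(x)=R(x)=x/2$. This is the contractive situation of Theorem 3.3, in which these failures cannot occur.

## References

[1] A. Abkar, M. Shekarbaigi, A synthetic algorithm for families of demicontractive and nonexpansive mappings and equilibrium problems, Filomat 31:19 (2017) 5891–5908.

[2] T. L. Hicks, J. R. Kubicek, On the Mann iteration process in a Hilbert space, J. Math. Anal. Appl. 59 (1977) 498–504.

[3] R. E. Bruck, S. Reich, Nonexpansive projections and resolvents of accretive operators in Banach spaces, Houston J. Math. 3 (1977) 459–470.

[4] K. Aoyama, F. Kohsaka, Viscosity approximation process for a sequence of quasinonexpansive mappings, Fixed Point Theory Appl. 2014, 2014:17.

[5] A. Moudafi, Viscosity approximation methods for fixed-points problems, J. Math. Anal. Appl. 241 (2000) 46–55.

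[6] G. Marino, H. K. Xu, A general iterative method for nonexpansive mappings in Hilbert spaces, J. Math. Anal. Appl. 318 (2006) 43–52.

[7] I. Yamada, The hybrid steepest descent method for the variational inequality problem over the intersection of fixed point sets of nonexpansive mappings, in: Inherently Parallel Algorithms in Feasibility and Optimization and Their Applications, North-Holland, Amsterdam (2001) 473–504.

[8] S. Takahashi, W. Takahashi, Viscosity approximation methods for equilibrium problems and fixed point problems in Hilbert spaces, J. Math. Anal. Appl. 331 (2007) 506–515.

[9] S. Plubtieng, R. Punpaeng, A general iterative method for equilibrium problems and fixed point problems in Hilbert spaces, J. Math. Anal. Appl. 336 (2007) 455–469.

[10] W. Takahashi, T. Tamura, Convergence theorems for a pair of nonexpansive mappings, J. Convex Anal. 5 (1998) 45–56.

[11] H. K. Xu, An iterative approach to quadratic optimization, J. Optim. Theory Appl. 116 (2003) 659–678.

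[12] P. E. Maingé, Strong convergence of projected subgradient methods for nonsmooth and nonstrictly convex minimization, Set-Valued Anal. 16 (2008) 899–912.

[13] A. Cegielski, R. Zalas, Methods for variational inequality problem over the intersection of fixed point sets of quasi-nonexpansive operators, Numer. Funct. Anal. Optim. 34 (2013) 255–283.

[14] S. Saejung, P. Yotkaew, Approximation of zeros of inverse strongly monotone operators in Banach spaces, Nonlinear Anal. 75 (2012) 742–750.

[15] H. Khatibzadeh, V. Mohebbi, On the iterations of a sequence of strongly quasi-nonexpansive mappings with applications, arXiv:1611.02979.

[16] I. Yamada, N. Ogura, Hybrid steepest descent method for variational inequality problem over the fixed point set of certain quasi-nonexpansive mappings, Numer. Funct. Anal. Optim. 25 (2004) 619–655.

[17] P. Barros, V. Guigues, R. Behling, L.-R. Santos, New operator designs for Halpern iterations with explicit rates under Hölder error bounds, arXiv:2601.14451.

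[18] E. Blum, W. Oettli, From optimization and variational inequalities to equilibrium problems, Math. Student 63 (1994) 123–145.

[19] H. H. Bauschke, P. L. Combettes, A weak-to-strong convergence principle for Fejér-monotone methods in Hilbert spaces, Math. Oper. Res. 26 (2001) 248–264.

[20] F. E. Browder, Semicontractive and semiaccretive nonlinear mappings in Banach spaces, Bull. Amer. Math. Soc. 74 (1968) 660–665.

[21] T. Suzuki, A sufficient and necessary condition for Halpern-type strong convergence to fixed points of nonexpansive mappings, Proc. Amer. Math. Soc. 135 (2007) 99–106.

[22] T. Suzuki, Reich's problem concerning Halpern's convergence, Arch. Math. (Basel) 92 (2009) 602–613.
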